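# Polylogarithmically Many Networks Trained on White Noise Determine the NTK Posterior Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvo-Ordoñez, Palla and Ciosek proposed estimating the posterior covariance of a Gaussian Process with the Neural Tangent Kernel (NTK) by training a few extra networks. They left open how few. We first show that their estimator, like the sample covariance of an ensemble, can need order $N^{d/(d+1)}$ networks to come within a factor of two on $N$ points in dimension $d$. We then show that $O(\log^{2d+3}(N/\sigma\varepsilon))$ networks suffice for a factor of $1+\varepsilon$, where $\sigma$ is the noise level. The networks are trained on white noise. Their fitted values are processed in nearly linear time by a decoder that is never told the kernel. The resulting estimate is conservative and accurate on all test sets at once. This holds for fully connected networks of any depth and for arbitrary training points on a $d$-dimensional analytic manifold, in any ambient dimension. With the same access to the problem, order $\log^d(N/\sigma)$ networks can be necessary.

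## 1 Introduction

Calvo-Ordoñez, Palla and Ciosek [1], building on Jacot, Gabriel and Hongler [2], treat regularized training of a wide network as a subroutine that maps labels to a Gaussian Process (GP) posterior mean. They obtain a covariance estimate by calling this subroutine on artificial labels of two kinds: leading singular vectors of the Jacobian, and white noise. Their experiment uses five predictors of the first kind and none of the second. The method is attractive if the number of predictors stays small as the dataset grows, but no bound on this number is given.

This raises two questions. First, does a small number of predictors suffice for their estimator? Second, does it suffice for any efficient estimator? We ask for relative accuracy in every direction, because posterior variances shrink as data accumulate and decisions often depend on differences between strongly correlated predictions.

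The answer to the first question is no, and the answer to the second is yes. The singular vectors can be dropped altogether. Polylogarithmically many noise predictors contain the whole posterior covariance, provided their outputs are decoded jointly with their labels instead of being averaged. The dependence on accuracy is also polylogarithmic, whereas averaging needs order $\varepsilon^{-2}$ members.

**Contributions.** We give a conservative covariance estimator that needs polylogarithmically many training runs (Theorem 3.1). It rests on a screening theorem for all kernels given by a power series with nonnegative coefficients (Theorem 3.2), whose decay estimate is free of the dimension and the design. We prove a polynomial lower bound for the existing estimators, and show that our exponent must grow linearly with $d$ (Section 4).

## 2 Preliminaries

**Gaussian Processes.** Inputs are unit vectors in $\mathbb R^D$, $D\ge2$. The training inputs $X=(x_1,\dots,x_N)$ may repeat. The noise variance satisfies $0<\sigma^2\le 2N$. For a kernel $k$, put
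$$K=k(X,X),\qquad A=K+\sigma^2I,\qquad M(x)=k(x,X)A^{-1}.$$
The posterior mean for labels $y$ is $M(x)y$, and the posterior covariance is
$$\Sigma(x,x')=k(x,x')-k(x,X)A^{-1}k(X,x').$$
For kernels, $\preceq$ denotes the positive semidefinite (PSD) order on every finite set of unit vectors.

**Neural Tangent Kernel.** Up to scaling, the infinite-width NTK of a fully connected network has the form [7, 8]
$$k(x,x')=\kappa(x\cdot x'),\qquad \kappa(t)=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\qquad \sum_j a_j=1. \tag{1}$$
Fix a constant $\Lambda\ge2$. Beyond (1), we assume only the Hölder condition
$$1-\kappa(\cos\vartheta)\le\Lambda\vartheta^{1/\Lambda}\qquad(0\le\vartheta\le\pi). \tag{2}$$
For a suitable $\Lambda$, this holds at any depth for ReLU and for activations with a Lipschitz derivative.

A *predictor* with labels $y$ is a network trained by Algorithm 1 of [1] with penalty $\sigma^2/N$. In the infinite-width limit it computes $M(x)y$ [1, 3], so its fitted values are $KA^{-1}y$. We use no other property of training.

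**Geometry of the Data.** Let $\rho(x,x')=\arccos|x\cdot x'|$. This pseudometric identifies antipodal points, where (1) can be singular. The training inputs lie in a set $\mathcal X$, and $\mathcal B(x,R)$ is the closed $\rho$-ball in $\mathcal X$. We consider two cases.

- **Case I (analytic manifold).** $\mathcal X$ is a union of at most $\Lambda$ patches $u([0,1]^d)$. Each $u$ satisfies $\rho(u(z),u(z'))\ge|z-z'|/\Lambda$. It extends holomorphically to the complex $1/\Lambda$-neighbourhood of the cube, with Euclidean norm at most $\Lambda$.
- **Case II (no smoothness).** Every ball in $\mathcal X$ is covered by $2^d$ balls of half the radius, where $d\ge1$.

Case I includes the sphere $S^d$ and the trigonometric inputs used in [1]. Constants $C,c>0$ depend only on $\Lambda$ in Case II, and on $\Lambda$ and $d$ in Case I.

The decoder is given $\sigma$, the parameters of the case, and a pseudometric $\tilde\rho$ with $\rho\le\tilde\rho\le\Lambda\rho$. It sees neither $\kappa$ nor the vectors $x_i$, which may therefore be the outputs of an unknown frozen encoder. Operations are counted in exact arithmetic and include evaluations of $\tilde\rho$.

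## 3 Method

Algorithm 1 is our estimator, and Algorithm 2 is its decoder. Sections 3.1 and 3.2 supply the two ingredients of the analysis, and Section 3.3 combines them. Earlier work is discussed in Appendix A.

> **Algorithm 1: Posterior Covariance from Noise Predictors**
>
> **Train**
> 1. Draw independent labels $\omega_i\sim\mathcal N(0,I_N)$ and train one predictor on each.
> 2. Let $y_i$ be $\sigma^2$ times the fitted values of predictor $i$.
> 3. Run Algorithm 2 on the pairs $(\omega_i,y_i)$ to obtain $\hat T$.
> 4. With $\tau=\varepsilon\sigma^6/(18N^2)$, return $B=\sigma^{-4}\big((\sigma^2-\tau)I-\tfrac12(\hat T+\hat T^\top)\big)$.
>
> **Query**
>
> Return $\hat\Sigma(x,x')=k(x,x')-k(x,X)\,B\,k(X,x')$.

A query obtains the column $k(X,x)$ from one Jacobian-vector product over the training set.

**Theorem 3.1.** *Let $X\subset\mathcal X$ be arbitrary, let $\varepsilon,\delta\in(0,\frac12]$, and put $\ell=\log\frac{20N}{\sigma\varepsilon\delta}$. Define*
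$$q=C\ell^{2d+3}\quad\text{in Case I},\qquad q=\exp\!\Big(C\big(d\log\ell+\sqrt{d\ell\log D}\big)\Big)\quad\text{in Case II}.$$
*Algorithm 1 trains at most $q$ predictors. Constructing $B$, or multiplying a vector by it, takes $Nq^{O(1)}$ operations. With probability at least $1-\delta$,*
$$\Sigma\ \preceq\ \hat\Sigma\ \preceq\ (1+\varepsilon)\,\Sigma. \tag{3}$$
*This remains true if each vector of fitted values has an error of norm at most $e^{-C\ell}$, provided each label vector is independent of the earlier labels and errors.*

The test points in (3) need not lie in $\mathcal X$, so out-of-distribution inputs are covered. In Case I the bound does not involve $D$. In Case II, if $\sigma\varepsilon\delta\ge N^{-O(1)}$, then $q=N^{o(1)}$ whenever $d\log(D\log N)=o(\log N)$.

### 3.1 Screening

For ReLU, $\Sigma(\cdot,x')$ can have a kink at every training point, so it cannot simply be expanded in polynomials. Nevertheless, a ball interacts with the distant part of the sphere through only a few directions. Put
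$$r(p)=Cp^{2d}\quad\text{in Case I},\qquad r(p)=\exp\!\Big(C\big(d\log p+\sqrt{dp\log D}\big)\Big)\quad\text{in Case II}.$$
In the next two statements, $p\ge C_0+\log(2N/\sigma^2)$ for an absolute constant $C_0\ge2$. Neither statement needs (2).

**Theorem 3.2.** *Let $x_0\in\mathcal X$ and $R>0$. There is a space of functions on $\mathcal B(x_0,R)$, of dimension at most $r(p)$, with the following property. For every unit vector $x'$ with $\rho(x_0,x')\ge8R$, the function $\Sigma(\cdot,x')$ is uniformly within $32N^3\sigma^{-4}e^{-p/4}$ of this space.*

To prove it, we split the series (1) at a degree $m$ of order $p^3/R^2$, writing $k=k_{<m}+k_{\ge m}$. The first part has low rank on the ball. The second has short range, and the key step is that it keeps a short range after inversion.

**Lemma 3.3.** *Let $S$ consist of at most $N$ unit vectors, in any dimension, with pairwise $\rho$-distances at most $\pi/4$. Let $b\ge1$ and $m=8\lceil5b^2p\rceil$. Then $A_S=k_{\ge m}(S,S)+\sigma^2I$ satisfies*
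$$|(A_S^{-1})_{xy}|\le2\sigma^{-2}e^{-b\rho(x,y)}\qquad(x,y\in S).$$

Both statements are proved in Appendix B.

### 3.2 Decoding

We organize the points in a tree with levels $0,\dots,L$, where $L\ge1$. Put $\delta_j=2\Lambda\,2^{-j}$ and choose nested maximal $\delta_j$-separated subsets for $\tilde\rho$. Their elements are the centres of level $j$. Attach each centre to a nearest centre of the previous level, and each data point to a nearest centre of level $L$.

A *cell* $Q$ consists of the data points descending from a centre $x_Q$. At level $j$ it lies within distance $2\delta_j$ of $x_Q$. Two cells of a level $j<L$ are *neighbours* if their centres are within $\tilde\rho$-distance $18\Lambda\delta_j$. In particular, such a cell is its own neighbour. Leaves are declared to have no neighbours.

Let $\mathrm{far}(Q)$ be the set of points outside all neighbours of $Q$. Let $g$ be the largest number of children or neighbours of a cell. Given a rank $r$, set
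$$s_1=(L+1)r+1,\qquad s=(L+1)g^2s_1+1.$$

> **Algorithm 2: Decoding a Symmetric Matrix from Its Action on White Noise**
>
> Set $\hat T=0$. For $j=L,\dots,0$:
> 1. Take two unused batches $(\Omega,Y)$ and $(\Omega',Y')$ of $s$ pairs each. Replace $Y$ by $Y-\hat T\Omega$ and $Y'$ by $Y'-\hat T\Omega'$.
> 2. For each cell $Q$ of level $j$, let $V_Q$ concatenate the matrices $U_{Q'}$ of its children. For a leaf, use the coordinate vectors of $Q$.
> 3. For each cell $Q$ of level $j$:
>    - Let $W_Q$ concatenate the matrices $V_{Q'}$ of its neighbours.
>    - From $W_Q^\top\Omega$ alone, compute a matrix $\Gamma$ with $s_1$ orthonormal columns and $W_Q^\top\Omega\Gamma=0$.
>    - Let $U_Q$ be an orthonormal basis of the range of $V_QV_Q^\top Y\Gamma$. At the root, take $U_Q$ empty.
>    - Put $\Pi_Q=V_QV_Q^\top-U_QU_Q^\top$ and $\hat H_Q=\Pi_QY'(W_Q^\top\Omega')^\dagger W_Q^\top$.
> 4. With $\hat H=\sum_Q\hat H_Q$ and $P_j=\sum_QU_QU_Q^\top$, add $\hat H+P_j\hat H^\top$ to $\hat T$.
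>
> Return $\hat T$, kept in factored form.

**Lemma 3.4.** *Let $T$ be a symmetric $N\times N$ matrix. Suppose every block $T[Q,\mathrm{far}(Q)]$ is within $\eta$ of rank $r$ in Frobenius norm. Suppose each batch satisfies $Y=T\Omega+\Xi$, where $\|\Xi\|_F\le\eta$ and $\Omega$ is standard Gaussian and independent of earlier batches. Then*
$$\mathbb E\|T-\hat T\|_F^2\le CLN\eta^2.$$
*The algorithm uses $O(g^2L^3r)$ pairs. Constructing or applying $\hat T$ takes $N(gLr)^{O(1)}$ operations, and reading one entry takes $(gLr)^{O(1)}$.*

The proof is in Appendix C.

### 3.3 Estimating the Covariance

*Proof of Theorem 3.1.* Let
$$T=\Sigma(X,X)=\sigma^2KA^{-1}=\sigma^2I-\sigma^4A^{-1}.$$
Up to training errors, $y_i=T\omega_i$. We apply Lemma 3.4 with $\eta=e^{-C_1\ell}$ for a large constant $C_1$. Note that $N$, $\sigma$ and $1/\sigma$ are all at most $e^{2\ell}$.

A cell of level $j<L$ lies in $\mathcal B(x_Q,2\delta_j)$, and its far points are at $\rho$-distance at least $16\delta_j$ from $x_Q$. Theorem 3.2, with $p=O(\ell)$, approximates its block by a matrix of rank $r(p)$ with entrywise error $\eta/N$.

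For a leaf, recall that conditioning reduces variances. By Cauchy–Schwarz,
$$|\Sigma(x,y)-\Sigma(x',y)|\le\sqrt{2-2k(x,x')}.$$
By (2), for a suitable $L=O(\ell)$, every row of the leaf is entrywise within $\eta/N$ of $\Sigma(x_Q,X)$ or $\Sigma(-x_Q,X)$. Its block is therefore within $\eta$ of rank two.

A packing argument gives $g\le C$ in Case I and $g\le C^d$ in Case II. This yields the stated counts, and Appendix C covers the cost of building the tree. Since we may take $g,r\le N$, the batch size is at most $e^{C\ell}$. The permitted training errors thus give $\|\Xi\|_F\le\eta$.

By Markov's inequality, $\|T-\hat T\|_F\le\tau$ with probability at least $1-\delta$. On this event, using $\|A\|\le3N$,
$$0\preceq A^{-1}-B\preceq2\tau\sigma^{-4}I\preceq\varepsilon\sigma^2A^{-2}. \tag{4}$$
Hence $0\preceq\hat\Sigma-\Sigma\preceq\varepsilon\sigma^2MM^\top$.

Finally, let $f$ be a prior draw and $\zeta\sim\mathcal N(0,\sigma^2I)$ independent noise. Then
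$$\Sigma=\operatorname{Cov}\big(f-M(f(X)+\zeta)\big)=\operatorname{Cov}\big(f-Mf(X)\big)+\sigma^2MM^\top\succeq\sigma^2MM^\top.$$
This proves (3). ∎

The term $\sigma^2MM^\top$, which converts absolute error into relative error here, is the one dropped in the upper bound of [1].

**Total Cost.** The output at one noise level preconditions the training at the next. This makes the predictors themselves cheap. Call a product with the kernel matrix of all inputs a *pass*. It consists of one vector-Jacobian product and one Jacobian-vector product.

**Corollary 3.5.** *Let $Z\subset\mathcal X$ be a finite test set, and define $\ell$ and $q$ with $N+|Z|$ in place of $N$. With probability at least $1-\delta$, using $O(\ell^2q)$ passes and $(N+|Z|)q^{O(1)}$ other operations, one can compute:*

1. *a matrix $B$ satisfying (3);*
2. *a table that returns any entry $\Sigma(x,x')$, for $x,x'\in Z$, in $q^{O(1)}$ operations and with error at most $\varepsilon\sqrt{\Sigma(x,x)\Sigma(x',x')}$.*

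The proof is in Appendix C.

## 4 Comparison

We compare estimators by lower bounds rather than by experiment. Both proofs are in Appendix D.

In Algorithm 2 of [1], the rank of $k-\hat\Sigma$ is at most the number of predictors. For the sample covariance of an ensemble, the same is true of $\hat\Sigma$ itself. Either restriction forces polynomially many networks.

**Proposition 4.1.** *Let $k$ be the normalized NTK of a bias-free ReLU network with a fixed positive number of hidden layers, and let $\sigma\le1$. For every large $N$ there are $N$ inputs on $S^d$ such that $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$ forces both $\hat\Sigma(X,X)$ and $K-\hat\Sigma(X,X)$ to have rank at least $cN^{d/(d+1)}$. The constant depends on $d$ and the depth.*

Next, no choice of labels and no amount of computation removes the dependence of our exponent on $d$.

**Proposition 4.2.** *Fix $d$ and $\varepsilon=\delta=\frac14$. For some $\Lambda$ there are random Case I instances, with $\ell$ arbitrarily large, on which the following holds. Suppose an algorithm is given $\tilde\rho$, chooses labels adaptively, and observes exact fitted values. If it returns a matrix $B$ satisfying (3) with probability greater than $\frac12$, it must train at least $c\ell^d$ predictors.*

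## 5 Conclusions

On a $d$-dimensional analytic manifold, the NTK posterior covariance costs $\ell^{\Theta(d)}$ training runs in the worst case, and white-noise labels achieve this. A small number of extra predictors is therefore enough, as [1] hoped, but the predictors must be combined differently.

The best exponent lies between $d$ and $2d+3$, and we have not determined it. We work with the infinite-width kernel and tolerate inverse-polynomial training errors, but prove no bound on the width. Our constants are not optimized, and an ordinary ensemble may be cheaper when only rough marginal variances are needed.

## A Related Work

**Predictor Networks.** Training on white noise to estimate part of the NTK posterior covariance is proposed in [1]. The follow-up [3] proves that regularized training stays close to its linearization. Fitting random targets gives conservative uncertainty estimates in [5], and NTK posterior samples in [4, 6]. These methods estimate second moments by averaging, at the Monte Carlo rate.

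**Screening.** The term comes from spatial statistics [9]. Low-rank and sparse structure is known for Green's functions of elliptic operators [10, 11]. The closest result to Theorem 3.2 is [12]. It treats inverse interpolation matrices for polyharmonic splines and integer-order Matérn kernels in $\mathbb R^d$, and obtains the smaller exponent $d+1$. Those proofs use a local differential operator, which a general kernel (1) does not have.

Our splitting is in the spirit of Ewald summation, and conjugation by exponential weights is due to Combes and Thomas [21]. The new point is that the tail of (1) stays almost PSD under an angular weight, in every dimension.

**Recovering Structured Matrices.** Polylogarithmically many suitably chosen solves determine an elliptic solution operator [13, 14]. These are the closest analogues of Theorem 3.1. The recent works [18, 19] study hierarchical estimation under asymptotic smoothness conditions on the target.

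Algorithm 2 adapts known techniques. Cancelling the near field is the block nullification of [15], applied to neighbouring cells in [16]. Using fresh batches at each level to permit an analysis is due to [17]. We give a full proof because we need separated blocks, labels that are plain white noise, and tolerance to training errors.

## B Proofs

### B.1 Decay of the High-Degree Part

**Lemma B.1.** *Let $n$ be a positive integer and $1\le b\le\sqrt n$. Put $\phi(t)=\cos^{2n}(t)\cosh(bt)$ for $|t|\le\pi/2$, and $\phi=0$ elsewhere. Then $\phi=\phi_+-\phi_-$, where $\phi_+$ is a positive definite function and $|\phi_-|\le Ce^{-n/(5b^2)}$ for an absolute constant $C$.*

*Proof.* Cauchy's cosine integral and the product formula for the Gamma function give, for $\zeta\in\mathbb C$,
$$I(\zeta):=\int_{-\pi/2}^{\pi/2}\cos^{2n}(t)\,e^{-i\zeta t}\,dt=\frac{\pi4^{-n}(2n)!}{\Gamma(n+1+\frac\zeta2)\Gamma(n+1-\frac\zeta2)}=I(0)\prod_{j>n}\Big(1-\frac{\zeta^2}{4j^2}\Big).$$
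The Fourier transform of $\phi$ is the even function $\hat\phi(\xi)=\operatorname{Re}I(\xi+ib)$.

Suppose $|\xi|\le n/b$. At $\zeta=\xi+ib$, the $j$-th factor has real part at least $3/4$ and imaginary part of modulus $|\xi|b/(2j^2)$. The absolute values of the arguments sum to at most $2/3$. Hence $\hat\phi(\xi)>0$.

Suppose $\xi>n/b$. Shift the contour in the integral defining $\hat\phi$ down by $h=1/(2b)$. We have
$$|\cos(t-ih)|^2=1-\sin^2t+\sinh^2h\le\exp(1.1h^2-4t^2/\pi^2).$$
Since $b^2\le n$, the horizontal side contributes at most $Cn^{-1/2}\exp(1.1nh^2-\xi h)$. Since $\sinh^2(1/2)<1/e$, the vertical sides contribute at most
$$2e^{2b}\int_0^h\sinh^{2n}(v)\,e^{-\xi v}\,dv\le Ce^{2b-n}\xi^{-3}.$$
Integrating both bounds gives $\int_{n/b}^\infty|\hat\phi|\le Ce^{-n/(5b^2)}$. Take $\phi_\pm$ to be the inverse transforms of the positive and negative parts of $\hat\phi$. ∎

*Proof of Lemma 3.3.* Write $m=8n$ and fix $x,y\in S$. Choose coordinates with $x=e_1$ and $y\in\operatorname{span}(e_1,e_2)$. For $v\in S$, let $\vartheta(v)=\arctan(v_2/v_1)$. As $v_1^2\ge1/2$, we have $|\vartheta(v)|\le\pi/4$. Orient $e_2$ so that $\vartheta(y)-\vartheta(x)=\rho(x,y)$. For $v,v'\in S$, abbreviate $\Delta=\vartheta(v)-\vartheta(v')$.

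First consider the kernel $(v\cdot v')^m\cosh(b\Delta)$. It is unchanged when $v$ is replaced by $-v$. For this step we may therefore write $v=(\lambda\cos\vartheta,\lambda\sin\vartheta,v_\perp)$ with $\lambda\ge1/\sqrt2$. The binomial theorem gives
$$(v\cdot v')^m=\sum_{j=0}^m\binom mj(\lambda\lambda'\cos\Delta)^j(v_\perp\cdot v'_\perp)^{m-j}=\Psi_0+\cos^{2n}(\Delta)\,\Psi_1,$$
where $\Psi_0$ collects the terms with $j<2n$.

By the Schur product theorem, $\Psi_0$ and $\Psi_1$ are PSD. The diagonal of $\Psi_1$ is at most one. The diagonal of $\Psi_0$ is $\Pr(\mathrm{Bin}(m,\lambda^2)<m/4)$, which is at most $e^{-n}$ by Hoeffding's inequality. The same bounds then hold for all entries.

By Lemma B.1, $(v\cdot v')^m\cosh(b\Delta)$ is the sum of the PSD kernel $\phi_+(\Delta)\Psi_1$ and a remainder with entries bounded by
$$Ce^{-n/(5b^2)}+e^{2b-n}\le C'e^{-p}.$$

Now multiply entrywise by $\sum_{j\ge m}a_j(v\cdot v')^{j-m}$, evaluated at the original vectors. This kernel is PSD and bounded by one. For $C_0$ large, it follows that
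$$\big[k_{\ge m}(v,v')\cosh(b\Delta)\big]_{v,v'\in S}\succeq-C'Ne^{-p}I\succeq-\tfrac12\sigma^2I.$$

Let $W=\operatorname{diag}(e^{b\vartheta(v)})$. We have shown that the symmetric part of $WA_SW^{-1}$ is at least $\frac12\sigma^2I$. Therefore $\|WA_S^{-1}W^{-1}\|\le2\sigma^{-2}$. The $(y,x)$ entry of this matrix gives the claim. ∎

### B.2 Rank of the Low-Degree Part

**Lemma B.2.** *Let $R\le\pi/16$, $p\ge2$ and $m\le48p^3/R^2$. There is a space $\mathcal V$ of functions on $\mathcal B(x_0,2R)$, of dimension at most $r(p)$, such that every function $y\mapsto(y\cdot v)^j$ with $|v|=1$ and $j<m$ is uniformly within $e^{-p}$ of $\mathcal V$.*

*Proof.* Suppose $y\in\mathbb C^D$ satisfies $y\cdot y=1$ for the bilinear product. Its real and imaginary parts are orthogonal, and $|\operatorname{Re}y|^2=1+|\operatorname{Im}y|^2$. Hence $|y\cdot v|^2\le1+|\operatorname{Im}y|^2$. With $h=R/(7p)$,
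$$|\operatorname{Im}y|\le h\quad\Longrightarrow\quad|(y\cdot v)^j|\le e^{p/2}. \tag{5}$$

Consider a holomorphic function bounded by $e^{p/2}$ on a complex ball. On the concentric ball of relative radius $\theta\le\frac12$, its Taylor polynomial of degree less than $\nu$ has error at most $2e^{p/2}\theta^\nu$. This is Cauchy's estimate along complex lines, so it holds in any dimension.

*Case I.* For each patch, $u\cdot u=1$ persists by analytic continuation. For $z$ in the cube and $|w|<1/\Lambda$, the Schwarz lemma gives $|u(z+w)-u(z)|\le2\Lambda^2|w|$. Thus (5) applies on the complex ball of radius $h/(2\Lambda^2)$ about $z$.

The preimage of $\mathcal B(x_0,2R)$ has diameter at most $4\Lambda R$. It is therefore covered by $Cp^d$ balls of radius $h/(4\Lambda^2)$ centred in the cube. Assign each point to one patch and one such ball. Let $\mathcal V$ consist of the piecewise polynomials in $z$ of degree less than $\lceil4p\rceil$. The error is at most $e^{-p}$, and the dimension is at most $Cp^{2d}$.

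*Case II.* Let $\lambda\ge1$. Cover $\mathcal B(x_0,2R)$ by $(Cpe^\lambda)^d$ balls of radius $e^{-\lambda}h/2$. Each lies in two antipodal caps. On a cap with centre $y_0$, write $y=\sqrt{1-w\cdot w}\,y_0+w$ with $w\perp y_0$.

For complex $|w|\le h/2$ we have $y\cdot y=1$ and $|y-y_0|\le h$, so (5) applies. Take piecewise polynomials in $w$ of degree less than $\nu=\lceil3p/\lambda\rceil$. The error is at most $e^{-p}$, and each cap contributes dimension at most $D^{\nu-1}$. Thus
$$\log\dim\mathcal V\le d\log(Cp)+d\lambda+3p\lambda^{-1}\log D.$$
Choose $\lambda=1+\sqrt{p\log D/d}$. ∎

### B.3 Proof of Theorem 3.2

We may assume $R\le\pi/16$, since otherwise no $x'$ qualifies. Put
$$b=p/R,\qquad m=8\lceil5b^2p\rceil,\qquad \beta=2N/\sigma^2\ge1,\qquad S=X\cap\mathcal B(x_0,2R).$$
Lemmas 3.3 and B.2 both apply. Moreover,
$$|k_{\ge m}(y,y')|\le e^{-m\rho(y,y')^2/2}\le e^{-p}\qquad\text{if }\rho(y,y')\ge R/4. \tag{6}$$

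Let $\alpha=A^{-1}k(X,x')$. Then $\|\alpha\|_1\le\beta$ and $\Sigma(X,x')=\sigma^2\alpha$. Define
$$F(y)=k_{<m}(y,x')-k_{<m}(y,X)\alpha,\qquad G(y)=k_{\ge m}(y,x')-k_{\ge m}(y,X\setminus S)\,\alpha_{X\setminus S}.$$
We have
$$\Sigma(y,x')=F(y)+G(y)-k_{\ge m}(y,S)\alpha_S.$$
Evaluating on $S$ gives $A_S\alpha_S=(F+G)(S)$. Consequently
$$\Sigma(\cdot,x')=\mathcal LF+\mathcal LG,\qquad\text{where }\ \mathcal Lf=f-k_{\ge m}(\cdot,S)A_S^{-1}f(S).$$
The linear map $\mathcal L$ does not depend on $x'$. Its norm is at most $2\beta$ for the supremum norm on $\mathcal B(x_0,2R)$.

By Lemma B.2, $F$ is within $2\beta e^{-p}$ of $\mathcal V$. Hence $\mathcal LF$ is within $4\beta^2e^{-p}$ of $\mathcal L\mathcal V$.

It remains to bound $\mathcal LG(x)$ for $x\in\mathcal B(x_0,R)$. We have $|G|\le2\beta$ everywhere, and (6) gives $|G|\le2\beta e^{-p}$ on $\mathcal B(x_0,3R/2)$. Consider a term
$$k_{\ge m}(x,y)\,(A_S^{-1})_{yy'}\,G(y'),\qquad y,y'\in S.$$
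By the triangle inequality, at least one of the following holds:

- $\rho(x_0,y')\le3R/2$, so the bound on $G$ applies;
- $\rho(x,y)\ge R/4$, so (6) applies;
- $\rho(y,y')\ge R/4$, so Lemma 3.3 applies.

In each case the term has modulus at most $4\beta\sigma^{-2}e^{-p/4}$. There are at most $N^2$ terms, so
$$|\mathcal LG(x)|\le2\beta e^{-p}+2N\beta^2e^{-p/4}.$$
The distance from $\Sigma(\cdot,x')$ to $\mathcal L\mathcal V$ on $\mathcal B(x_0,R)$ is thus at most $8N\beta^2e^{-p/4}=32N^3\sigma^{-4}e^{-p/4}$. ∎

## C Details on Decoding the Covariance

### C.1 Proof of Lemma 3.4

We use a standard consequence of the formula for the mean of an inverse Wishart matrix [20, Section 10]. Let $G$ be standard Gaussian with $t$ columns, let $S$ have $a\le t-2$ orthonormal columns, and let $FS=0$. Then
$$\mathbb E\|(S^\top G)^\dagger\|_F^2=\frac a{t-a-1},\qquad\mathbb E\|FG(S^\top G)^\dagger\|_F^2=\frac a{t-a-1}\|F\|_F^2. \tag{7}$$
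Our choices of $s_1$ and $s$ make this ratio at most $1/L$ in both uses below. All norms in this subsection are Frobenius norms.

Put $P_{L+1}=I$. The projections $P_j$ are nested, and $\sum_QV_QV_Q^\top=P_{j+1}$ over the cells of level $j$. We maintain the invariant that, before level $j$ is processed,
$$T-\hat T=P_{j+1}TP_{j+1}+E_{j+1},\qquad P_{j+1}E_{j+1}P_{j+1}=0.$$
It holds initially with $E_{L+1}=0$.

Condition on the earlier levels, fix a cell $Q$, and drop its subscript from $V$, $W$ and $\Pi$. Then
$$VV^\top(T-\hat T)=VV^\top TWW^\top+F+E,$$
where
$$F=VV^\top T(P_{j+1}-WW^\top),\qquad E=VV^\top E_{j+1}.$$
The three terms have mutually orthogonal row spaces. The matrix $F$ is a compression of $T[Q,\mathrm{far}(Q)]$, so it is within $\eta$ of rank $r$. Put $e_Q=\|E\|$ and note that $\sum_Qe_Q^2\le\|E_{j+1}\|^2$.

**The far field.** Let $S$ hold the leading $\min(r,\operatorname{rank}F)$ right singular vectors of $F$, and put $F'=F(I-SS^\top)$. Then $\|F'\|\le\eta$ and $(F'+E)S=0$.

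Since $\Gamma$ depends only on $W^\top\Omega$, the matrix $G=\Omega\Gamma$ is standard Gaussian on the orthogonal complement of the range of $W$. Except at the root, the definition of $U_Q$ gives $\Pi\big((F+E)G+\Xi\Gamma\big)=0$. Multiplying by $(S^\top G)^\dagger$ yields
$$\Pi FS=-\Pi\big((F'+E)G+\Xi\Gamma\big)(S^\top G)^\dagger.$$
By (7), the quantity $f_Q=\|\Pi F\|$ satisfies
$$\mathbb Ef_Q^2\le\eta^2+\tfrac2L(2\eta^2+e_Q^2)\le5\eta^2+\tfrac2Le_Q^2.$$
At the root $F=0$, so this bound holds there too.

**The near field.** We have
$$\hat H_Q-\Pi TWW^\top=\Pi\big((F+E)\Omega'+\Xi'\big)(W^\top\Omega')^\dagger W^\top.$$
The matrix $\Omega'$ is independent of $\Pi$. Given the first batch, (7) bounds the expected squared norm of this difference by $\frac2L(f_Q^2+e_Q^2+\eta^2)$.

**The update.** Let $H=(P_{j+1}-P_j)TP_{j+1}$. Its rows in $Q$ are given by $\Pi TWW^\top+\Pi F$. Summing over at most $N$ cells,
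$$\mathbb E\|H-\hat H\|^2\le17N\eta^2+\tfrac8L\|E_{j+1}\|^2.$$
Symmetry of $T$ gives $P_{j+1}TP_{j+1}-P_jTP_j=H+P_jH^\top$. The new error is therefore
$$E_j=E_{j+1}+(H-\hat H)+P_j(H-\hat H)^\top.$$
Since $H-\hat H=(P_{j+1}-P_j)(H-\hat H)P_{j+1}$, we have $P_jE_jP_j=0$. For the same reason, the three summands are orthogonal in the Frobenius inner product. Hence
$$\mathbb E\|E_j\|^2\le(1+16/L)\,\mathbb E\|E_{j+1}\|^2+34N\eta^2.$$
Iterate this $L+1$ times. As $P_0=0$, we have $E_0=T-\hat T$, and the error bound follows.

**Cost.** The algorithm uses $2(L+1)s=O(g^2L^3r)$ pairs. Each stored basis is supported on one cell and has at most $s$ columns. The coordinate bases of leaves need not be stored. At each level, a point belongs to at most $g$ neighbourhoods, and all other factors have dimensions at most $s$. The operation counts follow. ∎

The tree is built from the top down, as in [22]. Each point keeps a list of the level-$j$ centres within $\tilde\rho$-distance $18\Lambda\delta_j$. The next net is chosen greedily, and the lists are updated, by inspecting only children of listed centres. The lists obey the same packing bound as $g$, so the cost is $Nq^{O(1)}$.

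### C.2 Proof of Corollary 3.5

Choose $\sigma_0^2\in[N,2N]$ of the form $2^J\sigma^2$ with $J\ge0$ an integer. Then $J=O(\ell)$. Put $A_t=K+2^{-t}\sigma_0^2I$ for $0\le t\le J$.

Suppose we have a matrix $B'$ with $\frac14A_t^{-1}\preceq B'\preceq A_t^{-1}$. For $t=0$, take $B'=I/(2\sigma_0^2)$. The iteration
$$\alpha\leftarrow\alpha+B'(\omega-A_t\alpha)$$
uses one pass per step and contracts the error by $3/4$ in the $A_t$-norm. Stop when the residual is below the tolerance in Theorem 3.1. The fitted values $K\alpha$ then meet the same tolerance. With probability at least $1-\delta/3$, all Gaussian vectors used have norm at most $e^{C\ell}$, so each solve takes $O(\ell)$ passes.

Apply Theorem 3.1 at this noise level, with failure probability $\delta/(3J+3)$. By (4), its output satisfies $\frac12A_t^{-1}\preceq B\preceq A_t^{-1}$. Since $A_{t+1}\preceq A_t\preceq2A_{t+1}$, this output can serve as $B'$ at the next level. At $t=J$ we obtain the first claim.

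For the second, apply Algorithm 2 to $T=\Sigma(Z,Z)$. Its blocks satisfy the hypothesis of Lemma 3.4, exactly as in Section 3.3. Each product
$$T\omega=k(Z,Z)\omega-k(Z,X)A^{-1}k(X,Z)\omega$$
takes $O(\ell)$ passes with the preconditioner $B$. Choose $\eta$ so that $\|T-\hat T\|_F\le\varepsilon\sigma^2/(3N)$ with probability at least $1-\delta/3$. If $\psi$ is a feature map for $k$, then $|\psi(x)|=1$ and
$$\Sigma(x,x)=\Big\langle\psi(x),\Big(I+\sigma^{-2}\sum_i\psi(x_i)\otimes\psi(x_i)\Big)^{-1}\psi(x)\Big\rangle\ge\frac{\sigma^2}{3N}.$$
This gives the relative error bound. ∎

## D Details of the Lower Bounds

### D.1 Proof of Proposition 4.1

Let $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$. The ReLU recursion [8, Section 2.1] writes the unnormalized NTK as $t\kappa_0(t)h_1(t)+h_2(t)$. Here $h_1$ and $h_2$ have nonnegative coefficients, and $h_1(1)=1$. The odd coefficients of $\arcsin$ have order $j^{-3/2}$, so $\sum_{j\ge m}a_j\ge cm^{-1/2}$.

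Choose $n$ points on $S^d$ with $\rho$-separation $\Delta\ge cn^{-1/d}$. For $j\ge C/\Delta^2$, the matrix $[(x\cdot x')^j]$ on these points has unit diagonal. Its absolute off-diagonal row sums are at most
$$\sum_{i\ge1}C'(i+1)^de^{-ji^2\Delta^2/2}\le\tfrac12.$$
Summing over such $j$ shows that the kernel matrix of these points is at least $c\Delta I$.

Form $X$ by repeating each point at least $\lfloor N/n\rfloor$ times. Then $K$ has $n$ eigenvalues that are at least $cNn^{-1-1/d}$. For $n=\lfloor c'N^{d/(d+1)}\rfloor$ with $c'$ small, they exceed $\sigma^2$.

On the span of the corresponding eigenvectors, $K\succ2\Sigma(X,X)\succ0$. A matrix of rank less than $n$ annihilates a nonzero vector in this span. If that matrix is $K-\hat\Sigma(X,X)$, the upper bound on $\hat\Sigma$ fails. If it is $\hat\Sigma(X,X)$, the lower bound fails. ∎

### D.2 Proof of Proposition 4.2

**The instance.** Let $n$ be large and even. Let $z_1,\dots,z_N$ be the uniform grid in $[0,1]^d$ with $N=n^d$. Its tensor-product Lagrange polynomials $p_i$ are bounded by $(4e)^{dn}$ on the complex $1$-neighbourhood of the cube.

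Let $O$ be a Haar orthogonal matrix of size $N/2$, and put
$$E=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix}.$$
Choose vectors $w_i$ with Gram matrix $\sigma^2(2I+E)$, and define
$$w(z)=\sum_ip_i(z)w_i,\qquad u_0(z)=\frac{(1,z)}{\sqrt{1+z\cdot z}},\qquad u=\big(\sqrt{1-w\cdot w}\;u_0,\ w\big).$$

Take $\sigma=e^{-Cn}$ with $C$ large, so that $\ell=\Theta(n)$. On a fixed complex neighbourhood of the cube, $u$ and its derivative are then exponentially close to those of $(u_0,0)$. Hence $u$ is a Case I patch for some $\Lambda$ depending only on $d$. A fixed multiple of $|z-z'|$ is a valid $\tilde\rho$ for every $O$.

Use the inputs $x_i=u(z_i)$ and $\kappa(t)=t$. Then
$$K=UU^\top+\sigma^2(2I+E),$$
where $U$ has $d+1$ columns and does not depend on $O$.

**What training reveals.** Since $E^2=I$, we have $(3I+E)^{-1}=(3I-E)/8$. By the Woodbury identity, the fitted values for labels $y$ can be computed from $Ey$ and $EU$. Give the algorithm these products instead.

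After $q'$ predictors, they specify $O$ on a subspace $V$ of dimension at most $2(q'+d+1)$. By induction on the queries and invariance of Haar measure, $O$ is conditionally uniform among orthogonal matrices with this restriction.

Suppose $q'<N/4-d-1$, and choose a unit vector $v\perp V$. Let $O'$ equal $O$ on $V$ and $-O$ on $V^\perp$. The involution $O\mapsto O'$ preserves the conditional law.

The unit vector $e=(Ov,v)/\sqrt2$ is orthogonal to the columns of $U$. It is an eigenvector of $K$, with eigenvalue $3\sigma^2$ under $O$ and $\sigma^2$ under $O'$.

- Under $O$, the lower bound in (3) requires $e^\top Be\le1/(4\sigma^2)$.
- Under $O'$, the upper bound in (3) requires $e^\top Be\ge3/(8\sigma^2)$.

No matrix $B$ works for both, so the success probability is at most $\frac12$. The algorithm therefore needs at least $N/4-d-1\ge c\ell^d$ predictors. ∎
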